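# A sharp contrast threshold for overshoot in Hessian ℓ₁ regularization with gradient fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Didas, Setzer and Steidl proposed to denoise images by combining ℓ₂ data fitting, ℓ₂ gradient fitting with weight $\alpha$, and the absolute ℓ₁ norm of the Hessian with weight $\beta$. We ask how far the solution can leave the grey value range of the data when $\alpha,\beta>0$ are fixed and the unit square is discretized by $n\times n$ pixels, $n\to\infty$. In 1d the dual constraint keeps the solution within $2\beta/\alpha$ of the data. In 2d it gives the bound $\sqrt2(\beta/\alpha)\log n+O(1)$ in the central part of the image. If the range of the data has a fixed length below $\sqrt2\beta/\alpha$, we show that the solutions are bounded uniformly in $n$. For every larger length we construct images, constant outside a vanishing fraction of the pixels, whose solutions have a spike of the full height $(\sqrt2+o(1))(\beta/\alpha)\log n$. Above the same threshold, such images can make the solution approximate prescribed smooth, compactly supported patterns whose dual fields satisfy explicit bounds.

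**Short title:** Overshoot in gradient fitting

**AMS Subject Classification:** 65K10, 49M29, 49J45, 94A08

**Key words:** gradient fitting, higher order ℓ₁ regularization, maximum principle, dual formulation, laminates.

## 1 Introduction

A denoising method should not produce structures which are absent from its input. For the Rudin–Osher–Fatemi model [14], the maximum principle is a guarantee of this kind: the solution stays in the grey value range of the data. To remove the staircasing of that model while keeping edges sharp, Didas, Setzer and Steidl [6] proposed discrete versions of

$$\frac12\|f-u\|_{L_2}^2+\frac\alpha2\|\nabla f-\nabla u\|_{L_2}^2+\beta\,\big\||\nabla^2u|\big\|_{L_1},\tag{1}$$

where $|\nabla^2u|$ is the Frobenius norm of the Hessian. Their dual formulation confines the residual $f-u$ to a convex set which does not depend on $f$. Following their 1d contact problem, we call this set the *tube*. We examine whether the information given by the tube can be improved for bounded images.

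Fix $\alpha,\beta>0$, put $\tau:=\beta/\alpha$, and discretize (1) on the unit square by $n\times n$ pixels. A pixel is *central* if both of its coordinates lie in $[n/4,3n/4]$. Let

$$M_n(h):=\sup\{|u(z)|:\ \|f\|_\infty\le h,\ z\text{ central}\},$$

where $u$ is the solution for the data $f$. The method commutes with adding constants, so $2h$ is the admitted contrast. The tube allows residuals of size $\sqrt2\,\tau\log n$, which is to be expected when a logarithmic peak in the data is flattened. The question is whether the method can also *create* such a peak. Our main result is

$$\lim_{n\to\infty}\frac{M_n(h)}{\log n}=\begin{cases}0&\text{if }h\le\tau/\sqrt2,\\[2pt] \sqrt2\,\tau&\text{if }h>\tau/\sqrt2.\end{cases}\tag{2}$$

Below the threshold the solutions are bounded uniformly in $n$. Immediately above it, the bound from the tube is attained with its leading constant, by images which vanish at all but $o(n^2)$ pixels. The effect requires both gradient fitting and two dimensions. The same threshold decides whether such sparse images can produce a solution which does not tend to zero.

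Second order total variation is known to violate the exact maximum principle, see the example in [3, Section 2.3]. For $\alpha=0$, however, the overshoot is bounded uniformly in $n$. This reflects the boundedness of planar functions of bounded Hessian [5]. Boundedness for total variation type regularization of inverse problems is studied in [2]. We know of no earlier result on a threshold or a growth rate for the overshoot of (1).

Our examples are built by lamination. This technique was applied to Ornstein's $L_1$ non-inequality [12] in [4, 9, 7], and we take from [9, 7] the idea of combining directional convexity with one-homogeneity. To control the minimizer of (1), we must also construct a dual field which is feasible at every pixel. We therefore laminate the Hessian and the dual field together, in the spirit of the treatment of Euler–Lagrange systems in [11]. The main new step is Proposition 3.3, which shows that this can be done for every $h>\tau/\sqrt2$.

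Section 2 contains the discrete setting, the dual formulation and the upper bounds. In Section 3 we solve a continuous cell problem, transfer it to the grid and assemble the examples. Three estimates for difference operators are proved in the appendix.

## 2 Bounds from the dual formulation

### 2.1 Discrete setting

Images are real functions on $\{0,\dots,n-1\}^2$, and the pixel $z$ represents the point $z/n$. We assume throughout that $n$ is large. Let $X$ be the forward difference in the first coordinate,

$$(Xu)(i,j):=u(i+1,j)-u(i,j)\quad(i\le n-2),\qquad (Xu)(n-1,j):=0,$$

and let $Y$ be its analogue in the second coordinate. The matrices $X,X^T$ commute with $Y,Y^T$. The discrete Hessian and Laplacian are

$$Lu:=-\begin{pmatrix}X^TXu&Y^TXu\\ X^TYu&Y^TYu\end{pmatrix},\qquad \Delta_nu:=\operatorname{tr}Lu .$$

Up to sign, $L$ is the operator $\mathcal D_2(1)$ in the form used by the second algorithm in [6, Section 3.2]. For $2\times2$ matrices, $V:H$ and $|H|$ denote the Frobenius inner product and norm. For matrix fields $S$ and images $p$ we have

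$$L^TS=-X^T(XS_{11}+YS_{12})-Y^T(XS_{21}+YS_{22}),\qquad L^T(pI)=\Delta_np.\tag{3}$$

With $J(u):=\sum_z|Lu(z)|$, the discretization of (1), multiplied by $n^2$, is

$$F(u)=\frac12\|f-u\|_2^2+\frac{\alpha n^2}2\big(\|X(f-u)\|_2^2+\|Y(f-u)\|_2^2\big)+\beta n^2J(u).\tag{4}$$

This is the functional (25) of [6] with weights $\alpha n^2$ and $\beta n^2$. Its unique minimizer is called the *solution* for $f$. Put

$$\lambda:=\frac1{\alpha n^2},\qquad A:=\lambda I-\Delta_n,\qquad \langle v,w\rangle_A:=\langle Av,w\rangle .$$

Then $\|\cdot\|_A$ is a discrete $H^1$ norm on the unit square, and

$$\frac{F(u)}{\alpha n^2}=\frac12\|f-u\|_A^2+\tau J(u).$$

Dividing all grey values by $\tau$ reduces the problem to $\tau=1$. We use this normalization in all lemmas, propositions and proofs. The letter $C$ denotes constants depending only on $\alpha$ and, where it occurs, on $h$.

### 2.2 Dual formulation

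The solution $u$ is characterized by the existence of a matrix field $V$ with

$$A(f-u)=L^TV,\qquad |V|\le1\ \text{at every pixel},\qquad \langle V,Lu\rangle=J(u).\tag{5}$$

The first two conditions say that $f-u$ lies in the tube. Since $L$ annihilates constants, $u$ and $f$ have the same mean.

**The tube in 1d.** Let $D_1,D_2$ be the univariate forward difference matrices, and let $A=\lambda I+D_1^TD_1$. The counterpart of (5) reads $A(f-u)=D_2^TV=-D_1^TD_1\tilde V$, where $\tilde V=(0,V^T,0)^T$. Hence $f-u=(\lambda A^{-1}-I)\tilde V$. The matrix $\lambda A^{-1}$ is nonnegative and has row sums one. For general $\tau$ this gives $\|f-u\|_\infty\le2\tau$, for all data and all $n$.

**Approximate dual fields.** In 2d we locate the solution by a duality gap estimate of a standard type, cf. [13]. Let

$$\gamma(V,H):=|H|-V:H .$$

For $|V|\le1$ we have $0\le\gamma(V,H)\le2|H|$.

**Lemma 2.1** *Let $|V^*|\le1$ at every pixel. Put $u^*:=f-A^{-1}L^TV^*$ and $\operatorname{gap}(w):=\sum_z\gamma(V^*(z),Lw(z))$. Then every image $w$ satisfies*

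$$\langle u^*-u,w\rangle_A\le\operatorname{gap}(w),\tag{6}$$

$$\|u-u^*\|_A^2+\|u-w\|_A^2\le\|u^*-w\|_A^2+2\operatorname{gap}(w).\tag{7}$$

*In particular, $\|u-u^*\|_A\le\|u^*\|_A$.*

**Proof.** By (5), $\langle u^*-u,w\rangle_A=\langle V-V^*,Lw\rangle$. This is at most $\operatorname{gap}(w)$, and for $w=u$ it equals $\operatorname{gap}(u)\ge0$. Thus $\langle u^*-u,w-u\rangle_A\le\operatorname{gap}(w)$, which is (7). For the last assertion take $w=0$. $\square$

We will use data and dual fields of the form

$$f=g+p,\qquad V^*=S^0+P-pI,\qquad L^TP=0.\tag{8}$$

Here $g$ and $S^0$ vary slowly, while $p$ and $P$ oscillate. By (3),

$$u^*=g+A^{-1}(\lambda p-L^TS^0).\tag{9}$$

We also note that $\|A^{-1}v\|_A\le\lambda^{-1/2}\|v\|_2$ for all $v$.

### 2.3 Upper bounds

Fix a central pixel and shift the coordinates so that it becomes the origin. Let

$$\Theta(x):=\frac1{\sqrt2}\Big(\frac{2xx^T}{|x|^2}-I\Big)\quad(x\ne0),\qquad\Theta(0):=0 .$$

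For $x\neq0$ this matrix has norm one and eigenvalues $\pm1/\sqrt2$. Lemma A.3 provides an approximate Green function $w_0$ with

$$Lw_0(z)=\frac{\Theta(z)}{\sqrt2\,\pi|z|^2}+O(|z|^{-3})\quad(1\le|z|\le n/7),\qquad Lw_0(z)=O(n^{-2})\quad(|z|>n/7),\tag{10}$$

$$|\langle v,w_0\rangle_A-v(0)|\le C\|v\|_2/n\quad\text{for all images }v,\tag{11}$$

$$J(w_0)=\sqrt2\log n+O(1),\qquad\|w_0\|_A^2\le C\log n .\tag{12}$$

**Theorem 2.2** *Let $u$ be the minimizer of (4).*

i) *For every $f$ and every central pixel $z$, we have $|u(z)-f(z)|\le\tau(\sqrt2\log n+C)$.*

ii) *If $\|f\|_\infty\le\tau/\sqrt2$, then $\|u\|_A\le\|f\|_2/(\sqrt\alpha\,n)$, and $|u(z)|\le C\tau\sqrt{\log n}$ at central pixels.*

iii) *If $\|f\|_\infty\le h<\tau/\sqrt2$, then*

$$\|u\|_\infty\le h+\frac{3h^2}{4(\beta-\sqrt2\,\alpha h)} .$$

**Proof.** i) By Lemma A.2, $\|f-u\|_2\le Cn$. Hence (11) and (5) give

$$|f(0)-u(0)|\le|\langle V,Lw_0\rangle|+C\le J(w_0)+C,$$

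and (12) applies.

ii) Take the inner product of the first equation in (5) with $u$. Since $|\Delta_nu|\le\sqrt2|Lu|$, we obtain

$$\|u\|_A^2+\big(1-\sqrt2\|f\|_\infty\big)J(u)\le\lambda\langle f,u\rangle.\tag{13}$$

The right-hand side is at most $\sqrt\lambda\|f\|_2\|u\|_A$, which proves the first estimate. In particular, $\|u\|_A\le C$ and $\|u\|_2\le Cn$. The second estimate follows from (11) and (12).

iii) By (13),

$$(1-\sqrt2h)J(u)\le\lambda\langle f-u,u\rangle\le\frac\lambda4\|f\|_2^2\le\frac{h^2}{4\alpha}.$$

The mean of $u$ lies in $[-h,h]$, and $\max u-\min u\le3J(u)$ by Lemma A.1. $\square$

For $\alpha=0$, the inequality $F(u)\le F(0)$ and Lemma A.1 give $\|u\|_\infty\le h+3h^2/(2\beta)$ whenever $\|f\|_\infty\le h$. So there is no threshold without gradient fitting.

## 3 Images above the threshold

In this section $h>1/\sqrt2$ in normalized units. Given a slowly varying field $S^0$ and a test image $w$, we want to choose $p$ and $P$ in (8), and to perturb $w$ slightly, so that the gap becomes small.

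### 3.1 Cell problem

The set

$$\Sigma:=\{S\in\mathbb R^{2,2}:\ |S-tI|<1\text{ for some }t\in(-h,h)\}$$

is open and convex. For $S\in\Sigma$ and $H\in\mathbb R^{2,2}$ let

$$\Gamma(S,H):=\inf\{\gamma(S-tI,H):\ |t|<h,\ |S-tI|<1\}.\tag{14}$$

The parameter $t$ will be the grey value. We have $0\le\Gamma(S,H)\le2|H|$ and $\Gamma(-S,-H)=\Gamma(S,H)$. In $H$, the function $\Gamma$ is positively one-homogeneous and Lipschitz with constant 2. It is upper semicontinuous in $(S,H)$, because a value $t$ which is allowed for $S$ is also allowed near $S$.

Let $\Omega:=(0,1)^2$, let $\mathrm{Sym}$ be the space of symmetric $2\times2$ matrices, and let $\Sigma_s:=\Sigma\cap\mathrm{Sym}$. For a vector field $\psi$ put

$$\mathcal R\psi:=\begin{pmatrix}2\partial_2\psi_1&-\partial_1\psi_1-\partial_2\psi_2\\-\partial_1\psi_1-\partial_2\psi_2&2\partial_1\psi_2\end{pmatrix},$$

so that $\operatorname{div}\operatorname{div}\mathcal R\psi=0$.

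Let $(S,H)\in\Sigma_s\times\mathrm{Sym}$. A pair $\varphi\in C_c^\infty(\Omega)$, $\psi\in C_c^\infty(\Omega,\mathbb R^2)$ is *admissible* if $S+\mathcal R\psi$ takes its values in $\Sigma$. Its *state* is the function $(S+\mathcal R\psi,H+\nabla^2\varphi)$, and its *cost* is

$$\int_\Omega\Gamma(S+\mathcal R\psi,\,H+\nabla^2\varphi)\,dx.$$

Let $E(S,H)$ be the infimum of the cost over all admissible pairs.

Then $0\le E\le\Gamma$ and $E(-S,-H)=E(S,H)$, and $E$ is positively one-homogeneous in $H$. Moreover, $E$ is upper semicontinuous. Indeed, a fixed pair remains admissible near $S$, and its cost is upper semicontinuous by Fatou's lemma.

To *insert* a pair into a square $x_0+r\Omega$ means to add the functions $r^2\varphi((x-x_0)/r)$ and $r\psi((x-x_0)/r)$. This rescaling preserves the values of $\nabla^2\varphi$ and $\mathcal R\psi$.

**Lemma 3.1** *Let $Z_0,Z_1\in\Sigma_s\times\mathrm{Sym}$ satisfy $Z_1-Z_0=(P,c\,\xi\xi^T)$, where $c\in\mathbb R$, $|\xi|=1$ and $\xi^TP\xi=0$. Then*

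$$E\big((1-\theta)Z_0+\theta Z_1\big)\le(1-\theta)E(Z_0)+\theta E(Z_1),\qquad0<\theta<1 .$$

**Proof.** The linear map

$$a\mapsto\begin{pmatrix}2a_1\xi_2&-a_1\xi_1-a_2\xi_2\\-a_1\xi_1-a_2\xi_2&2a_2\xi_1\end{pmatrix}$$

is injective on $\mathbb R^2$, and its values lie in the two-dimensional space $\{P'\in\mathrm{Sym}:\xi^TP'\xi=0\}$. Hence some $a$ is mapped to $P$.

Let $\delta>0$ be small. By mollifying a step function of mean zero, we find a smooth 1-periodic $\sigma$ with $-\theta\le\sigma''\le1-\theta$ such that $\sigma''=1-\theta$ on an interval of length $\theta-\delta$, and $\sigma''=-\theta$ on an interval of length $1-\theta-\delta$. Let $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, be equal to one on a square of area $1-\delta$. Put

$$\varphi:=c\,k^{-2}\chi\,\sigma(k\,\xi\cdot x),\qquad\psi:=k^{-1}\chi\,\sigma'(k\,\xi\cdot x)\,a .$$

With the base point $Z:=(1-\theta)Z_0+\theta Z_1$, the state of this pair is

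$$Z+\chi\,\sigma''(k\,\xi\cdot x)\,(Z_1-Z_0)+O(1/k).$$

It lies within $O(1/k)$ of the segment $[Z_0,Z_1]$, so the pair is admissible for large $k$.

The error term vanishes in the square where $\chi=1$. For large $k$, the state therefore equals $Z_0$ and $Z_1$ on open sets of area $1-\theta+O(\delta)$ and $\theta+O(\delta)$, respectively. Fill these sets, up to area $\delta$, with finitely many disjoint axis-parallel squares. Into each square with state $Z_i$ insert a pair which is admissible for $Z_i$ and has cost at most $E(Z_i)+\delta$.

The remaining set has area $O(\delta)$. For large $k$, the integrand is bounded there independently of $\delta$. So the total cost is at most $(1-\theta)E(Z_0)+\theta E(Z_1)+O(\delta)$. $\square$

Letting one of the two layers become thin gives the following rule.

**Lemma 3.2** *Let $S,S'\in\Sigma_s$ and $|\xi|=1$ with $\xi^TS\xi=\xi^TS'\xi$. Then, for all $H\in\mathrm{Sym}$ and $c\in\mathbb R$,*

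$$E(S,H+c\,\xi\xi^T)\le E(S,H)+E(S',c\,\xi\xi^T).$$

*In particular, $E(S,\xi\xi^T)=E(S',\xi\xi^T)$.*

**Proof.** For small $\theta>0$, the matrix $S_\theta:=(S-\theta S')/(1-\theta)$ lies in $\Sigma_s$. Apply Lemma 3.1 to $Z_0=(S_\theta,H)$ and $Z_1=(S',H+\theta^{-1}c\,\xi\xi^T)$. By homogeneity,

$$E(S,H+c\,\xi\xi^T)\le(1-\theta)E(S_\theta,H)+E(S',\theta H+c\,\xi\xi^T).$$

Let $\theta\to0$ and use upper semicontinuity. The last assertion follows from $E(\cdot,0)=0$ and the symmetry of the hypothesis in $S,S'$. $\square$

The closed unit balls centered at $hI$ and $-hI$ are disjoint exactly when $h>1/\sqrt2$. The next proof uses the distance between them to advance by a fixed amount in each step.

**Proposition 3.3** *Let $h>1/\sqrt2$. If both eigenvalues of $S\in\Sigma_s$ lie in $(-h,h)$, then $E(S,H)=0$ for all $H\in\mathrm{Sym}$.*

**Proof.** Let $\nu\in\mathrm{Sym}$ with $|\nu|=1$ and $\operatorname{tr}\nu>0$, and let $|t|<h$. For small $\varepsilon>0$ we have $|\nu-\varepsilon I|<1$ and $\gamma(\nu-\varepsilon I,\nu)=\varepsilon\operatorname{tr}\nu$. Using $t+\varepsilon$ in (14), we see that

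$$tI+\nu\in\Sigma_s,\qquad E(tI+\nu,\nu)=0.\tag{15}$$

Call a number $s$ *good* if $E(S',\xi\xi^T)=0$ for all unit vectors $\xi$ and all $S'\in\Sigma_s$ with $\xi^TS'\xi=s$. By Lemma 3.2, it suffices to check one such $S'$ for each $\xi$. Taking $\nu=\xi\xi^T$ and $t=s-1$ in (15) shows that every $s\in(1-h,1+h)$ is good.

Fix $b\in(1/\sqrt2,h)$ and let $s\in(-b,1-b]$. Put

$$\nu_1:=s+b\in(0,1],\qquad\nu_2:=\sqrt{1-\nu_1^2},\qquad s':=b-\nu_2 .$$

We claim that $s$ is good if $s'$ is good. Let $\xi,\zeta$ be orthonormal, and set

$$\nu:=\nu_1\xi\xi^T+\nu_2\zeta\zeta^T,\qquad S':=-bI+\nu.$$

Then $\xi^TS'\xi=s$ and $\zeta^T(-S')\zeta=s'$. Lemma 3.2 and (15) yield

$$\nu_1E(S',\xi\xi^T)=E(S',\nu-\nu_2\zeta\zeta^T)\le E(S',\nu)+\nu_2E(S',-\zeta\zeta^T)=\nu_2E(-S',\zeta\zeta^T),$$

which proves the claim.

We have $s'\le b$ and

$$s'-s=2b-\nu_1-\nu_2\ge2b-\sqrt2>0 .$$

After finitely many steps $s\mapsto s'$ we thus reach a number in $(1-b,b]\subset(1-h,1+h)$, which is good. Hence $s$ is good. Letting $b\to h$, we conclude that all numbers in $(-h,1+h)$ are good.

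For $S$ as in the statement and every unit vector $\xi$, both numbers $\pm\xi^TS\xi$ are good. Therefore $E(S,\pm\xi\xi^T)=0$. Writing $H=c_1\xi\xi^T+c_2\zeta\zeta^T$ and applying Lemma 3.2 once more gives $E(S,H)=0$. $\square$

### 3.2 Discrete cells

Let

$$\mathcal U:=\{S\in\mathrm{Sym}:\ |S|<1,\ \text{both eigenvalues of }S\text{ lie in }(-h,h)\}\subset\Sigma_s .$$

For $S\in\mathcal U$ the grey value $t=0$ is allowed in (14). We exploit this by first concentrating the Hessian on a small set, an idea familiar from [1]. The distance between two pairs of matrices is the larger of the two Frobenius distances.

**Proposition 3.4** *Let $\mathcal K\subset\mathcal U\times\mathrm{Sym}$ be compact and let $\delta>0$. There exist $\eta>0$, $q_0$ and $C_1$ with the following property. Let $Q$ be a block of $q\times q$ pixels with $q\ge q_0$. Let $S^0,H^0:Q\to\mathbb R^{2,2}$ be such that $(S^0,H^0)$ stays within distance $\eta$ of one point of $\mathcal K$. Then there are images $p,\phi$ and a matrix field $P$ such that*

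i) *$p,P,\phi,X\phi,Y\phi,L\phi$ vanish outside $Q$, and $L^TP=0$;*

ii) *$|p|\le h$, and $p\ne0$ at no more than $\delta q^2$ pixels;*

iii) *$|S^0+P-pI|\le1$ on $Q$, and $\sum_Q\gamma(S^0+P-pI,\,H^0+L\phi)\le\delta q^2$;*

iv) *$|\phi|\le C_1q^2$ and $|X\phi|+|Y\phi|\le C_1q$.*

**Proof.** It suffices to treat $\mathcal K=\{(S,H)\}$. The general case follows by covering $\mathcal K$ with finitely many balls whose radii are half the corresponding values of $\eta$. We may also prove the assertions with $7\delta$ in place of $\delta$.

*Step 1: a sparse continuous cell.* Choose an integer $k\ge3$ such that $\Omega':=[1/k,1-1/k]^2$ has area at least $1-\delta$. Let $\chi\in C_c^\infty(\Omega)$ equal one on $\Omega'$, and put $\varphi_0:=-\frac12\chi\,x^THx$. Then $H':=H+\nabla^2\varphi_0$ vanishes on $\Omega'$.

Divide $\Omega\setminus\Omega'$ into finitely many squares on each of which $H'$ varies by at most $\delta$. Starting from $(\varphi_0,0)$, insert into each square a pair of cost at most $\delta$ for $(S,H'(x_0))$, where $x_0$ is the center of the square. Such pairs exist by Proposition 3.3. We obtain a pair $(\varphi,\psi)$ which is admissible for $(S,H)$ and whose state $Z(x)$ equals $(S,0)$ on $\Omega'$. By the Lipschitz property of $\Gamma$, its cost is at most $3\delta$.

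Let $\Gamma_\rho(Z)$ be the supremum of $\Gamma$ over the closed ball of radius $\rho$ about $Z$. For small $\rho$, all these balls with centers $Z(x)$, $x\in\overline\Omega$, lie in $\Sigma\times\mathbb R^{2,2}$. By upper semicontinuity and dominated convergence, we can fix $0<\rho<\min\{\delta,1-|S|\}$ with

$$\int_\Omega\Gamma_\rho(Z(x))\,dx\le4\delta.\tag{16}$$

*Step 2: sampling.* Identify $Q$ with $\{0,\dots,q-1\}^2$, and put $\phi(z):=q^2\varphi(z/q)$ and $\Psi(z):=q\,\psi(z/q)$. For large $q$, these functions vanish within five pixels of the boundary of $Q$. Extend them by zero. All difference operators below then act as on $\mathbb Z^2$.

The shift $(Tv)(i,j):=v(i-1,j+1)$ satisfies $Y^TXT=X^TY$. Define

$$P_{11}:=2Y\Psi_1,\qquad P_{22}:=2X\Psi_2,\qquad P_{12}:=-X\Psi_1-T^{-1}Y\Psi_2,\qquad P_{21}:=TP_{12}.$$

By (3),

$$-L^TP=2X^TXY\Psi_1+2Y^TYX\Psi_2+2X^TYP_{12}=0 .$$

This gives the assertions on $\phi$ and $P$ in i) and iv).

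Taylor's formula shows that $P(z)=\mathcal R\psi(z/q)+O(1/q)$ and $L\phi(z)=\nabla^2\varphi(z/q)+O(1/q)$. For small $\eta$ and large $q_0$, the pair $(S^0+P,H^0+L\phi)(z)$ therefore lies within distance $\rho$ of $Z(x)$ for all $x\in(z+[0,1]^2)/q$.

*Step 3: the grey values.* Put $p:=0$ outside $Q$ and at the pixels with $z/q\in\Omega'$. At the latter, $|S^0+P|\le|S|+\rho<1$, and the summand in iii) is at most $2\rho$.

For large $q$, at most $2\delta q^2$ pixels remain. At each of them, let $p(z)$ be an allowed value of $t$ which attains the infimum (14) for $(S^0+P,H^0+L\phi)(z)$ up to $\delta$. By (16), the sum in iii) is at most $(4\delta+\delta+2\rho)q^2\le7\delta q^2$. $\square$

### 3.3 Spikes and prescribed patterns

We first arrange the cells in dyadic rings around one pixel.

**Theorem 3.5** *Let $\alpha,\beta>0$ and $h>\tau/\sqrt2$, and let $z_n$ be central pixels. There are $n\times n$ images $f_n$ with $\|f_n\|_\infty\le h$, vanishing at all but $o(n^2)$ pixels, whose solutions satisfy*

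$$u_n(z_n)=(\sqrt2+o(1))\,\tau\log n .$$

**Proof.** The upper bound is Theorem 2.2 i). For the lower bound, take $z_n$ as the origin and fix $\delta\in(0,1)$. Terms $O(1)$ may depend on $\delta$, whereas the constants $C$ do not. With the cutoff $\chi$ of Lemma A.3, put

$$S^0(z):=-(1-\delta)\,\chi(z/n)\,\Theta(z).$$

Since $h>1/\sqrt2$, the set

$$\mathcal K:=\Big\{\Big(-(1-\delta)\Theta(x),\ \frac{\Theta(x)}{\sqrt2\,\pi|x|^2}\Big):\ 1\le|x|\le3\Big\}$$

is a compact subset of $\mathcal U\times\mathrm{Sym}$. Let $\eta,q_0,C_1$ be given by Proposition 3.4.

*Construction.* Consider the rings

$$R_j:=\mathbb Z^2\cap\big([-2^{j+1},2^{j+1})^2\setminus[-2^j,2^j)^2\big),\qquad j\ge j_0,\quad 2^{j+1}\le n/10 .$$

They lie in $\{|z|\le n/7\}$, and there are at most $\log_2n$ of them. The ring $R_j$ has $12\cdot4^j$ pixels. Divide it into blocks of side $q=2^{j-m}$, and put $H^0:=4^jLw_0$ on $R_j$.

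By (10), the pair $(S^0,H^0)$ stays on each block within $C(2^{-m}+2^{-j})$ of a point of $\mathcal K$. Choose first $m$ and then $j_0$, independently of $n$, so large that Proposition 3.4 applies to every block and $C_12^{-m}\le\delta$. Denote the resulting functions by $p_Q,\phi_Q,P_Q$, and set

$$f:=\sum_Qp_Q,\qquad V^*:=S^0+\sum_QP_Q-fI,\qquad\phi:=\sum_j\sum_{Q\subset R_j}4^{-j}\phi_Q .$$

Then $|f|\le h$, the image $f$ has at most $\delta n^2$ nonzero pixels, and $|V^*|\le1$ everywhere.

*Estimates.* By iii) and homogeneity, each ring contributes at most $12\delta$ to $\operatorname{gap}(w_0+\phi)$. The pixels outside the rings contribute at most twice the sum of $|Lw_0|$ over these pixels, which is $O(1)$ by Lemma A.3. By iv), each ring contributes at most $CC_1^24^{-m}$ to $\|\phi\|_A^2$. Hence

$$\operatorname{gap}(w_0+\phi)\le C\delta\log n+O(1),\qquad\|\phi\|_A\le C\delta\sqrt{\log n}.\tag{17}$$

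By (9), $u^*=A^{-1}(\lambda f-L^TS^0)$. The first differences of $S^0$ are bounded by $C/(1+|z|)$. Thus (3) gives $|\langle L^TS^0,v\rangle|\le C\sqrt{\log n}\,\|v\|_A$ for all $v$. Since also $\sqrt\lambda\|f\|_2\le C$, Lemma 2.1 yields

$$\|u-u^*\|_A\le\|u^*\|_A\le C\sqrt{\log n}.\tag{18}$$

From (10) and $\|w_0\|_2\le Cn$ we obtain

$$\langle u^*,w_0\rangle_A=\lambda\langle f,w_0\rangle-\langle S^0,Lw_0\rangle=(1-\delta)\sqrt2\log n+O(1).$$

On the other hand, (6), (17) and (18) give

$$\langle u^*-u,w_0\rangle_A\le\operatorname{gap}(w_0+\phi)+\|u-u^*\|_A\|\phi\|_A\le C\delta\log n+O(1).$$

Finally, $\|u\|_2\le Cn$ by Lemma A.2, so that (11) implies

$$u(0)\ge(\sqrt2-C\delta)\log n-O(1).$$

Letting $\delta$ tend to zero sufficiently slowly with $n$ completes the proof. $\square$

Theorems 2.2 and 3.5 together give our main result.

**Corollary 3.6** *For fixed $\alpha,\beta,h>0$, the limit relation (2) holds. More precisely, $M_n(h)=O(1)$ for $h<\tau/\sqrt2$, and $M_n(h)=O(\sqrt{\log n})$ for $h=\tau/\sqrt2$.*

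Cells of equal size allow us to prescribe the whole solution. For a function $v$ on $\Omega$, extended by zero, we write $v_n(z):=v(z/n)$.

**Theorem 3.7** *Let $\alpha,\beta>0$ and $h>\tau/\sqrt2$. Let $g,v\in C_c^\infty(\Omega)$ and $S\in C_c^\infty(\Omega,\mathrm{Sym})$ satisfy*

$$\alpha^{-1}v-\Delta v=-\operatorname{div}\operatorname{div}S.\tag{19}$$

*Assume that at every point $|S|<\tau$ and both eigenvalues of $S$ lie in $(-h,h)$. Then there are images $p_n$ with $\|p_n\|_\infty\le h$, vanishing at all but $o(n^2)$ pixels, such that the solutions $u_n$ for the data $g_n+p_n$ satisfy*

$$\|u_n-(g_n+v_n)\|_A\to0 .$$

**Proof.** Fix $\delta>0$. Put $w:=g_n+v_n$, $S^0:=S_n$ and $H^0:=n^2Lw$. Then $H^0(z)=\nabla^2(g+v)(z/n)+O(1/n)$. Let $\mathcal K$ be the range of $(S,\nabla^2(g+v))$.

For large $n$, the supports of $S^0$ and $H^0$ can be covered by disjoint blocks of side $q=\lfloor\sqrt n\rfloor$, and Proposition 3.4 applies to each of them. Set

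$$p:=\sum_Qp_Q,\qquad V^*:=S^0+\sum_QP_Q-pI,\qquad\phi:=n^{-2}\sum_Q\phi_Q .$$

Then $|V^*|\le1$, the image $p$ has at most $\delta n^2$ nonzero pixels, and

$$\operatorname{gap}(w+\phi)\le\delta,\qquad\|\phi\|_A\le CC_1q/n\to0.$$

By (9), $A(u^*-w)=\lambda p-(L^TS_n+Av_n)$. The expression in parentheses is $O(n^{-3})$ at every pixel, by (19) and Taylor's formula. Therefore

$$\|u^*-w\|_A\le\sqrt\lambda\|p\|_2+O(1/n)\le h\sqrt{\delta/\alpha}+O(1/n).$$

Now (7), applied to $w+\phi$, gives $\limsup_n\|u_n-w\|_A^2\le C\delta$. Again we let $\delta\to0$ slowly. $\square$

For $h\ge\tau$ the eigenvalue condition is automatic. The remaining assumptions on $v$ are then the smooth, compactly supported and strictly feasible form of the tube condition in (5).

For a concrete family of patterns, let $v_0=\operatorname{div}\operatorname{div}W$ with $W\in C_c^\infty(\mathbb R^2,\mathrm{Sym})$ and $\|v_0\|_\infty<\tau/\sqrt2$. For $x_0\in\Omega$ and small $r>0$, the functions

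$$v(x):=v_0\Big(\frac{x-x_0}r\Big),\qquad S(x):=v(x)I-\frac{r^2}\alpha W\Big(\frac{x-x_0}r\Big)$$

satisfy the assumptions for every $h>\tau/\sqrt2$. Taking $g=0$, we obtain data whose mean square tends to zero and whose solutions converge to $v$. For $h\le\tau/\sqrt2$ and $v\neq0$ this is impossible by Theorem 2.2 ii). So the threshold in Theorem 3.7 is sharp as well.

**Scope of the results.** The examples are worst-case images under grid refinement, and we have not estimated the resolution which they require. They do not contradict the experiments in [6], where the gradient weight in pixel units is $\alpha n^2=1.2$. The sharp constant in (2) is asserted for central pixels only. The exact order of $M_n(h)$ at the single value $h=\tau/\sqrt2$ remains open.

## A Appendix

For a vector $y=(y_0,\dots,y_{n-1})$ along the second coordinate we have

$$Y^Ty=(-y_0,\ y_0-y_1,\ \dots,\ y_{n-3}-y_{n-2},\ y_{n-2}).\tag{20}$$

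**Lemma A.1** *Every image satisfies $\max u-\min u\le3J(u)$.*

**Proof.** By (20), $|y_j|\le\frac12\|Y^Ty\|_1$ for $j\le n-2$. Applying this to $y=Xu(i,\cdot)$ and summing over $i$ gives

$$\sum_i|Xu(i,j)|\le\tfrac12\|Y^TXu\|_1\le\tfrac12J(u),\qquad j\le n-2 .$$

Likewise, $\sum_j|Yu(i,j)|\le\frac12J(u)$ for $i\le n-2$. Hence $|u(z)-u(0,0)|\le J(u)$ for all $z\ne(n-1,n-1)$.

At the remaining corner, $X^TXu$ equals $u(n-1,n-1)-u(n-2,n-1)$. So the same bound holds there with $2J(u)$, and the assertion follows. $\square$

**Lemma A.2** *For every $f$, the solution satisfies $\|f-u\|_2\le Cn$, where $C$ depends only on $\alpha$.*

**Proof.** Let $r:=f-u$ and $v:=A^{-1}r$. By (5), $\|r\|_2^2=\langle V,Lv\rangle\le J(v)$. Simultaneous diagonalization of $X^TX$ and $Y^TY$ shows that

$$\|X^TXv\|_2,\ \|Y^TYv\|_2,\ \|XYv\|_2\le\|r\|_2,\qquad\|Xv\|_2,\ \|Yv\|_2\le\sqrt\alpha\,n\|r\|_2 .$$

From (20) and $\max_j|y_j|\le\frac1n\|y\|_1+\|Yy\|_1$ we get

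$$\|Y^TXv\|_1\le3\|XYv\|_1+\frac2n\|Xv\|_1,$$

and similarly for $X^TYv$. Since $\|\cdot\|_1\le n\|\cdot\|_2$ for images, it follows that $J(v)\le Cn\|r\|_2$. $\square$

For the last lemma we use the expansion of the potential kernel of the planar simple random walk [8, 10]. After rescaling and adding a constant, it states that there is a function $G$ on $\mathbb Z^2$ whose five-point Laplacian equals $-1$ at the origin and $0$ elsewhere, and which satisfies, with an absolute constant $c$,

$$G(z)=-\frac1{2\pi}\log|z|+c\,\frac{\operatorname{Re}(z_1+iz_2)^4}{|z|^6}+O(|z|^{-4}).\tag{21}$$

**Lemma A.3** *Fix $\chi\in C_c^\infty(\{|x|<1/5\})$ with $0\le\chi\le1$ and $\chi=1$ on $\{|x|\le1/6\}$. With a central pixel as the origin, let*

$$w_0(z):=\chi(z/n)\Big(G(z)+\frac{\log n}{2\pi}\Big).$$

*Then $\|w_0\|_2\le Cn$, $|Lw_0(0)|\le C$, and (10)–(12) hold.*

**Proof.** The support of $w_0$ stays away from the image boundary. On it, $|w_0(z)|\le C\log\big(2n/(1+|z|)\big)$. Hence $\|w_0\|_2\le Cn$.

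For $|z|\le n/7$ we have $Lw_0=LG$. The Hessian of $-\frac1{2\pi}\log|x|$ is $\Theta(x)/(\sqrt2\pi|x|^2)$, so (21) and Taylor's formula give the first part of (10). For $|z|\ge n/8$, the function $w_0$ differs by $O(n^{-2})$ from the samples of the fixed smooth function $-\frac1{2\pi}\chi(x)\log|x|$. This gives the second part of (10).

Let $e_0$ be the unit impulse at the origin. The image $-\Delta_nw_0-e_0$ vanishes for $|z|\le n/7$ and is $O(n^{-2})$ elsewhere. Together with $\lambda\|w_0\|_2\le C/n$, this yields $\|Aw_0-e_0\|_2\le C/n$, which proves (11).

The first formula in (12) follows from (10) and

$$\sum_{1\le|z|\le R}|z|^{-2}=2\pi\log R+O(1).$$

The second follows from (11) with $v=w_0$. $\square$
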